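# Label Input Mechanisms for Continuous Conditional GANs: Sharp Worst-Case Bounds for Fixed Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *continuous conditional GAN* (CcGAN) of Ding et al. passes a scalar label to its discriminator by projection onto a fixed embedding. We determine how far any such mechanism can be improved. Suppose that labels are uniform and determined by the real image, logits are bounded, and the generator brings the population game within $\varepsilon$ of its equilibrium value. Under the vanilla loss, the worst-case mean label error of the best $k$-dimensional embedding has order
$$\varepsilon^{1/4}\log^{-1/2}(1/\varepsilon),\qquad \varepsilon^{3/4}\log^2(1/\varepsilon),\qquad \varepsilon\log^2(1/\varepsilon),\qquad \varepsilon$$
for $k=1$, $k=2$, $k=3$ and $k\ge4$, respectively. We also find the exact orders for the hinge loss and for piecewise affine embeddings. The lower bounds in terms of $k$ persist for the large-sample vicinal losses with target labels in $[0,1]$. The squared logarithms come from a geometric result: the least diameter of $m$ planar points with $|z_i-z_j|^2\ge|i-j|$ has order $\sqrt m\log m$. Separately, under the smoothness assumptions of Ding et al. with constant $M\le k$, uniform labels and a bounded density ratio, the approximation term in their error bounds has minimax order $M/k$.

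## 1 Introduction

A *continuous conditional GAN* (CcGAN) [1] learns the distribution of an image given a regression label, such as an angle or a count. It combines vicinal losses, which pool images with nearby labels, with a mechanism for feeding the label to the networks. The mechanism matters in practice. On the Cell-200 data of [1], replacing the *naive label input* (NLI) by the *improved label input* (ILI) in both networks reduces the mean label error from above 70 to below 6. The theory in [1] concerns the losses, and leaves two questions about the discriminator's label input.

**(Q1)** How wrong can the labels of a generator be when it almost fools the discriminator? How far can a better embedding reduce this error?

**(Q2)** The error bounds in [1, Theorems 1 and 2] end with an unevaluated approximation term $\mathcal L(\widetilde D)-\mathcal L(D^*)$. How small can an embedding make it?

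Label projection is due to Miyato and Koyama [2]. For categorical labels, Thekumparampil et al. [3] study its robustness to label noise, and Dinh et al. [4] give examples where it fails. Later analyses of continuous conditioning treat the bias and variance of adaptive vicinities [5], [6], or minimax rates for unrestricted estimators [7], [8]. Question (Q1) resembles the study of surrogate losses and their calibration dimension [9]. To our knowledge, no sharp relation between embedding dimension and label error was known.

Our answer to (Q1) involves the Morse–Sard theorem at its critical smoothness. Suppose that $z_1,\dots,z_m\in\mathbb R^2$ satisfy $|z_i-z_j|^2\ge|i-j|$. Their diameter is trivially at least $\sqrt{m-1}$. Bates's theorem for $C^{1,1}$ functions [10], together with compactness and Whitney extension, shows that the diameter divided by $\sqrt m$ tends to infinity. That argument gives no rate, and we need the exact one.

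The contributions are as follows.

- Lemma 1 reduces (Q1), up to constants, to a finite extremal problem about affine functions.
- Lemma 2 shows that the least diameter above has order $\sqrt m\log m$.
- Theorem 1 answers (Q1) in every dimension, for uniform labels determined by the image and bounded logits. A linear error bound requires exactly four coordinates under the vanilla loss and three under the hinge loss.
- Theorem 2 gives the exact orders for NLI and for piecewise affine embeddings. Theorem 3 extends the lower bounds of Theorem 1 to the large-sample vicinal losses.
- Theorem 4 answers (Q2) for uniform labels and bounded density ratios.

## 2 From Discriminator Loss to Label Consistency

### 2.1 Projection Discriminators

Let $\mathcal X$ be a measurable image space, and let the Markov kernel $P_y$ give the law of real images with label $y\in[0,1]$. A generator $G$ is any Markov kernel $y\mapsto G_y$. Write $(X^r,Y^r)$ and $(X^g,Y^g)$ for real and fake pairs.

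An *embedding* is a bounded Borel map $h:[0,1]\to\mathbb R^k$, chosen before the generator. Fix $B\ge1$. The available logits are
$$\mathcal T_h=\{T(x,y)=a(x)+\langle b(x),h(y)\rangle:\ a,b\text{ measurable},\ |T|\le B\}.$$
For $D=\operatorname{sigmoid}(T)$, the bound on $T$ is assumption (A1) of [1], with $U=\log(1+e^B)$. A trainable affine layer after $h$ does not enlarge this class. Thus NLI corresponds to $h(y)=y$, and ILI to a pre-trained $h$ with $k=128$.

The discriminator loss is
$$\mathcal L(T)=\mathbb E\,\varphi(-T(X^r,Y^r))+\mathbb E\,\varphi(T(X^g,Y^g)). \tag{1}$$
The *vanilla* loss has $\varphi(s)=\log(1+e^s)$, and the *hinge* loss has $\varphi(s)=(1+s)_+$. Both are used in [1].

### 2.2 Worst-Case Label Score

We use two assumptions.

**(B1)** Both $Y^r$ and $Y^g$ are uniform on $[0,1]$.

**(B2)** There is a measurable $\ell:\mathcal X\to[0,1]$ such that $\ell=y$ holds $P_y$-almost surely for every $y$.

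Assumption (B2) idealizes rendered data, such as chairs whose angle can be read from the image. The Label Score of [1] is then
$$\mathrm{LS}(G)=\mathbb E|\ell(X^g)-Y^g|.$$
The discriminator's advantage over guessing is
$$\mathcal A_h(G)=\mathcal L(0)-\inf_{T\in\mathcal T_h}\mathcal L(T).$$
It is nonnegative and convex in $G$. Convexity of $\varphi$ gives $\mathcal A_h(P)=0$. Question (Q1) asks for the size of
$$\Lambda_h(\varepsilon)=\sup\{\mathrm{LS}(G):\mathcal A_h(G)\le\varepsilon\},\qquad 
\Lambda_k^*(\varepsilon)=\inf_{h:[0,1]\to\mathbb R^k}\Lambda_h(\varepsilon).$$

## 3 Error Bounds for Label Input Mechanisms

Throughout, $0<\varepsilon\le1/2$, and constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $B$. Set
$$\tau=\sqrt\varepsilon\ \text{ for the vanilla loss},\qquad \tau=1\ \text{ for the hinge loss}.$$

**Definition 1 (Label Code).** A sequence $h_1,\dots,h_m\in\mathbb R^k$ is an *$\varepsilon$-code* if there are affine functions $f_1,\dots,f_m$ such that, for all $i,j$,
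$$|f_i(h_j)|\le1,\qquad |f_j(h_j)|\le\tau,\qquad f_j(h_j)-f_i(h_j)\ge\varepsilon|i-j|. \tag{2}$$
Let $m_k(\varepsilon)$ be the greatest length of such a code.

**Definition 2 (Spread Sequence).** A sequence $z_1,\dots,z_m\in\mathbb R^2$ is *spread* if $|z_i-z_j|^2\ge|i-j|$ for all $i,j$.

**Lemma 1 (Lemma for Label Codes).** Assume (B1)–(B2). There is $\beta=\beta(B)\in(0,1]$ for which the following hold.

(i) An $\varepsilon$-code of length $m$ in $\mathbb R^k$ yields a $k$-dimensional embedding with $\Lambda_h(\varepsilon)\le10/m$.

(ii) Suppose that $\Lambda_h(\varepsilon)<1/(4n)$ for an integer $n\ge1$. Then, for some $\theta\in[0,1)$, the sequence $h((j-1+\theta)/n)$, $1\le j\le n$, has a subsequence of length at least $\beta n$ that is an $\varepsilon$-code.

Consequently, $\Lambda_k^*(\varepsilon)\asymp1/m_k(\varepsilon)$.

**Lemma 2 (Lemma for Spread Sequences).** For $1\le r\le\sqrt m$, the $r$-neighbourhood of a spread sequence of length $m$ has area at least an absolute constant times $m\log^2(er)$. Conversely, for each integer $J\ge1$, a square of side $J2^J$ contains a spread sequence of length $4^J$. In particular, for $m\ge2$ the least diameter of a spread sequence has order $\sqrt m\log m$.

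**Theorem 1 (Label Error of the Best Embedding).** Under (B1)–(B2), $\Lambda_k^*(\varepsilon)$ has the following orders.

| Dimension | Vanilla loss | Hinge loss |
|---|---|---|
| $k=1$ | $\varepsilon^{1/4}\log^{-1/2}(1/\varepsilon)$ | $\varepsilon^{1/2}$ |
| $k=2$ | $\varepsilon^{3/4}\log^2(1/\varepsilon)$ | $\varepsilon\log^2(1/\varepsilon)$ |
| $k=3$ | $\varepsilon\log^2(1/\varepsilon)$ | $\varepsilon$ |
| $k\ge4$ | $\varepsilon$ | $\varepsilon$ |

Each entry $\varepsilon$ is attained by a single embedding for all $\varepsilon$.

**Theorem 2 (Label Error of Piecewise Affine Embeddings).** Assume (B1)–(B2). Consider embeddings of any dimension that are affine on each of at most $p$ intervals partitioning $[0,1]$. Over these embeddings,
$$\inf_h\Lambda_h(\varepsilon)\asymp\frac1p\sqrt{\frac\varepsilon\tau}+\varepsilon .$$
For NLI, $\Lambda_h(\varepsilon)$ has order $\varepsilon^{1/4}$ under the vanilla loss and $\varepsilon^{1/2}$ under the hinge loss.

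We next consider the large-sample hard and soft vicinal losses of [1], with target labels restricted to $[0,1]$. A target $S$ is drawn with density proportional to $\int_0^1e^{-(s-y)^2/(2\sigma^2)}dy$. Given $S=s$, a sample label $y\in[0,1]$ is drawn with density proportional to $w(y-s)$, where $w(t)=\mathbf 1\{|t|\le\kappa\}$ or $w(t)=e^{-\nu t^2}$. Images are drawn from $P_y$ and $G_y$, and both logits in (1) are evaluated at the label $S$.

**Theorem 3 (Label Error under Vicinal Losses).** Assume (B1)–(B2), and define $\mathcal A_h$ using either vicinal loss. All lower bounds in Theorem 1 remain valid, with constants independent of $\sigma,\kappa,\nu>0$.

For (Q2) we drop (B2) and use the smoothness assumptions (A2)–(A3) of [1]. Let $\mathcal P(M)$ consist of the pairs of conditional densities $p_r,p_g$, on any image space, such that $e^{-B}p_g\le p_r\le e^Bp_g$ and each density satisfies
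$$|p(x|y)-p(x|y')|\le g(x)|y-y'|\quad\text{for some $g$ with }\textstyle\int g\le M.$$
Let $T^*=\log(p_r/p_g)$ be the optimal logit, set to zero where both densities vanish.

**Theorem 4 (Approximation Term).** Under (B1) and the vanilla loss, for $0<M\le k$,
$$\inf_{h:[0,1]\to\mathbb R^k}\ \sup_{\mathcal P(M)}\Big[\inf_{T\in\mathcal T_h}\mathcal L(T)-\mathcal L(T^*)\Big]\asymp\frac Mk .$$
One-hot encoding of $k$ equal bins attains this order.

**Remark 1.** All proofs are in the Supplementary Material.

**Remark 2 (Interpretation of Theorems 1 and 2).** Under the vanilla loss, NLI guarantees a Label Score of $t$ only when the advantage is of order $t^4$. With four suitable coordinates, an advantage of order $t$ suffices, and further coordinates improve only the constant.

A large dimension alone does not achieve this. A plain ReLU embedding is piecewise affine, so it needs at least of order $\varepsilon^{-3/4}$ pieces to reach the optimal rate. Moreover, ILI trains its embedding to be a right inverse of a linear output layer. An affine embedding already minimizes that objective, so the objective alone does not exclude the NLI rate.

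**Remark 3 (Scope).** The lower bounds apply to every subclass of $\mathcal T_h$, and hence to any network architecture for $a$ and $b$. The generators behind Theorems 1–3 output only real images, with altered labels. We do not claim that gradient training finds them. If (B2) is weakened to $\int|\ell-y|\,dP_y\le s$ for all $y$, the lower bounds of Theorems 1 and 2 hold after subtracting $s$.

The upper bounds use unrestricted $a$ and $b$. Several of the embeddings attaining them are discontinuous or depend on $\varepsilon$.

## 4 Conclusion

For uniform labels determined by the image and bounded logits, we have found the best label guarantee that a fixed projection embedding can give in each dimension. NLI is polynomially worse than the optimum, while four coordinates attain it under either loss. Under the smoothness assumptions of [1], no fixed embedding improves on the worst-case approximation order of binning. Finite-sample versions, and embeddings trained jointly with the discriminator, are not covered here.

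## References

[1] X. Ding, Y. Wang, Z. Xu, W. J. Welch, and Z. J. Wang, "Continuous conditional generative adversarial networks: Novel empirical losses and label input mechanisms," *IEEE TPAMI*, 2023. arXiv:2011.07466.

[2] T. Miyato and M. Koyama, "cGANs with projection discriminator," *ICLR*, 2018.

[3] K. K. Thekumparampil, A. Khetan, Z. Lin, and S. Oh, "Robustness of conditional GANs to noisy labels," *NeurIPS*, 2018.

[4] T. Dinh et al., "Improved input reprogramming for GAN conditioning," arXiv:2201.02692.

[5] X. Ding et al., "Imbalance-robust and sampling-efficient continuous conditional GANs via adaptive vicinal learning and auxiliary regularization," arXiv:2508.01725.

[6] X. Ding et al., "Vicinal latent diffusion with covariance-aware distillation for efficient continuous conditional image generation," arXiv:2610.39277.

[7] R. Tang and Y. Yang, "Minimax optimal rates for regression on manifolds and distributions," arXiv:2506.07504.

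[8] S. Park, K.-S. Moon, and H. Kim, "Minimax rates for conditional generative learning under Wasserstein loss," arXiv:2610.35490.

[9] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *JMLR*, 2016.

[10] S. M. Bates, "Toward a precise smoothness hypothesis in Sard's theorem," *Proc. Amer. Math. Soc.*, 1993.

[11] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, 1935.

[12] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, 1983.

[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 1962.

[14] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[15] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.

# Supplementary Material

## S.1 Preliminary Facts

We use two standard results. The minimax theorem permits exchanging maximum and minimum for a continuous concave–convex function on a product of compact convex Euclidean sets. The planar Sobolev inequality gives $\|\phi\|_2\le\|\nabla\phi\|_1$ for compactly supported Lipschitz functions on $\mathbb R^2$.

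Write $T^r=T(X^r,Y^r)$, $T^g=T(X^g,Y^g)$ and $\Delta(T)=\mathbb ET^r-\mathbb ET^g$. For the hinge loss, $\mathcal L(0)-\mathcal L(T)\le\Delta(T)$, with equality if $|T|\le1$. For the vanilla loss,
$$\mathcal L(0)-\mathcal L(T)=\tfrac12\Delta(T)-\mathbb E\psi(T^r)-\mathbb E\psi(T^g), \tag{S.1}$$
where $0\le\psi(s)=\log\cosh(s/2)\le s^2/8$.

For the vanilla loss, choose $\gamma=\gamma(B)>0$ with $2\psi(s)\ge\gamma s^2$ on $[-B,B]$. For the hinge loss, set $\gamma=0$. The supremum below is nonnegative, so in both cases
$$\mathcal A_h(G)\le\sup_{T\in\mathcal T_h}\{\Delta(T)-\gamma\,\mathbb E(T^r)^2\}. \tag{S.2}$$

**Lemma S.1.** Assume (B1)–(B2). Suppose that $T\in\mathcal T_h$ satisfies $|T|\le1$ and $T(x,y)=c(y)-R(x,y)$, where $|c|\le\tau$, $R\ge0$ and $R(x,\ell(x))=0$. If $\mathcal A_h(G)\le\varepsilon$, then $\mathbb ER(X^g,Y^g)\le9\varepsilon$.

*Proof.* Write $\bar R=\mathbb ER(X^g,Y^g)$. The two labels have the same law, so $\Delta(T)=\bar R$. This settles the hinge case.

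In the vanilla case, $R\le2$ gives $(T^g)^2\le2\varepsilon+4R(X^g,Y^g)$. Also $(T^r)^2\le\varepsilon$. Applying (S.1) to $T/2$ gives
$$\varepsilon\ge\frac{\bar R}4-\frac{3\varepsilon+4\bar R}{32},$$
so $\bar R\le9\varepsilon$. ∎

## S.2 Proof of Lemma 1

**Part (i).** Divide $[0,1]$ into $m$ equal intervals, and let $\iota(y)$ be the index of the interval containing $y$. Set
$$h(y)=h_{\iota(y)},\qquad T(x,y)=f_{\iota(\ell(x))}(h(y)),\qquad c(y)=f_{\iota(y)}(h(y)).$$
By (2) and Lemma S.1, $\mathcal A_h(G)\le\varepsilon$ implies $\mathbb E|\iota(\ell(X^g))-\iota(Y^g)|\le9$. Hence $\mathrm{LS}(G)\le10/m$.

**Part (ii).** Put $t=1/(4n)$, $K=t/\varepsilon$ and $y_j=(j-1+\theta)/n$. Let $\mathcal F_\theta$ be the compact convex set of $n\times n$ matrices of the form $f_{ij}=a_i+\langle b_i,h(y_j)\rangle$ with $|f_{ij}|\le B$. For a nonnegative matrix $\Pi$ whose columns sum to one, define
$$F(\Pi,f)=\frac1n\sum_{i,j}\Pi_{ij}\Big[\frac{|i-j|}n-K(f_{jj}-f_{ij})\Big]+\frac{K\gamma}n\sum_jf_{jj}^2 .$$
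By the minimax theorem,
$$V(\theta):=\max_\Pi\min_{f\in\mathcal F_\theta}F=\min_{f\in\mathcal F_\theta}\max_\Pi F.$$

*Step 1: some $\theta$ has $V(\theta)\le t$.* Suppose otherwise. By continuity, each $\theta$ admits a rational $\Pi$ with $\min_fF(\Pi,f)>t$. Let $\Pi^\theta$ be the first such matrix in a fixed enumeration. This choice is Borel, because $\min_fF(\Pi,f)$ is an infimum over the countably many rational coefficients $(a_i,b_i)$ for which all $|f_{ij}|<B$.

Each $y\in[0,1)$ equals $y_j$ for a unique pair $(j,\theta)$. Define
$$G_{y_j}=\sum_i\Pi^\theta_{ij}P_{y_i}.$$
For any $T\in\mathcal T_h$, the matrix $f^\theta_{ij}=\int T(x,y_j)\,P_{y_i}(dx)$ lies in $\mathcal F_\theta$. By (B2) and Jensen's inequality,
$$\mathrm{LS}(G)-K\{\Delta(T)-\gamma\,\mathbb E(T^r)^2\}\ge\int_0^1F(\Pi^\theta,f^\theta)\,d\theta\ge t.$$
Thus (S.2) gives $\mathrm{LS}(G)\ge t+K\mathcal A_h(G)$.

Put $\lambda=t/\mathrm{LS}(G)\le1$. The generator $\lambda G+(1-\lambda)P$ has Label Score $t$. By convexity, its advantage is at most $\lambda\mathcal A_h(G)\le t/K=\varepsilon$. This contradicts $\Lambda_h(\varepsilon)<t$.

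*Step 2: extracting the code.* Choose $\theta$ and $f\in\mathcal F_\theta$ with $\max_\Pi F(\Pi,f)\le t$. Explicitly,
$$\frac1n\sum_j\Big\{\max_i\Big[\frac{|i-j|}n-K(f_{jj}-f_{ij})\Big]+K\gamma f_{jj}^2\Big\}\le t.$$
Each maximum is nonnegative, as $i=j$ shows. For at least $n/2$ indices $j$, the expression in braces is therefore at most $2t=1/(2n)$. For these $j$ and every $i$,
$$f_{jj}-f_{ij}\ge2\varepsilon|i-j|,\qquad \gamma f_{jj}^2\le2\varepsilon.$$
Fix an integer $q=q(B)\ge B$, with $q^2\ge2/\gamma$ in the vanilla case. Divide $f$ by $q$, and keep every $q$-th of these indices, starting with the first. The result satisfies (2) and has length at least $n/(2q)$.

The last assertion of the lemma follows from (i), and from (ii) with $n=\lfloor m_k(\varepsilon)/\beta\rfloor+1$. ∎

Part (ii) uses (B2) only to identify the Label Score with the mean displacement $|y_i-y_j|$. Under the weaker condition in Remark 3, these differ by at most $s$, which proves the assertion made there.

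## S.3 Proof of Lemma 2 and a Consequence

**Area bound.** For a spread sequence, put $d(z)=\min_i|z-z_i|$. Let $\alpha_J$ be the infimum of $\operatorname{area}\{d\le2^J\}/m$ over all spread sequences of length $m\ge4^J$. The open discs of radius $1/2$ about the points are disjoint, so $\alpha_0\ge\pi/4$. We claim that
$$\alpha_J\ge\frac1{2112}\sum_{j=0}^{J-1}\sqrt{\alpha_j}. \tag{S.3}$$

Fix a spread sequence of length $m\ge4^J$, an index $j<J$, and $L=4^j$. Choose $\lfloor m/L\rfloor\ge m/(2L)$ disjoint blocks of $L$ consecutive indices. For each block $I$, define
$$\phi_I(z)=\Big(\max_{1\le i\le m}\big[4L-\operatorname{dist}(i,I)-3|z-z_i|^2\big]\Big)_+ .$$
This function is Lipschitz and compactly supported. It is at least $L$ on the $2^j$-neighbourhood of $\{z_i:i\in I\}$. The block is itself spread, so that neighbourhood has area at least $\alpha_jL$. The Sobolev inequality gives
$$\int|\nabla\phi_I|\ge L^{3/2}\sqrt{\alpha_j}. \tag{S.4}$$

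We now bound the gradients from above. Fix $z$ and a nearest point $z_{i_0}$, and write $d=d(z)$. Suppose that $\phi_I(z)>0$. Let $i$ attain the maximum, and put $\rho=|z-z_i|$. Comparing the terms for $i$ and $i_0$ gives
$$3(\rho^2-d^2)\le|i-i_0|\le|z_i-z_{i_0}|^2\le(\rho+d)^2.$$
Hence $\rho\le2d$. If $\phi_I$ is differentiable at $z$, it follows that $|\nabla\phi_I(z)|=6\rho\le12d$.

Positivity of $\phi_I(z)$ also gives $3\rho^2<4L$ and $\operatorname{dist}(i,I)<4L$. Therefore
$$d\le\rho\le2^{j+1},\qquad \operatorname{dist}(i_0,I)<4L+4\rho^2<10L.$$
At most 22 blocks can thus have $\phi_I(z)>0$. The gradient vanishes almost everywhere on $\{\phi_I=0\}$. Summing (S.4) over the blocks yields
$$m\sqrt{\alpha_j}\le528\int2^{-j}d(z)\,\mathbf 1\{d(z)\le2^{j+1}\}\,dz.$$
The sum of these integrands over $j<J$ is at most 4, and it vanishes outside $\{d\le2^J\}$. This proves (S.3).

Set $a=1/8448$. If $\alpha_j\ge a^2(j+1)^2$ for all $j<J$, where $J\ge1$, then (S.3) gives
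$$\alpha_J\ge2a^2J(J+1)\ge a^2(J+1)^2.$$
By induction this holds for all $J\geq 0$. Taking $J=\lfloor\log_2r\rfloor$ proves the area bound. The case $r=\sqrt m$, together with the trivial diameter bound $\sqrt{m-1}$, gives the lower bound on the diameter.

**Construction.** We use a Cantor arrangement of the kind going back to Whitney [11]. Identify the digits $0,1,2,3$ with the four vectors $e(d)\in\{0,1\}^2$. For $i-1=\sum_{l=1}^Jd_l4^{l-1}$, set
$$z_i=\sum_{l=1}^J(l+1)2^{l-1}e(d_l).$$
Since $\sum_{r=1}^l(r+1)2^{r-1}=l2^l$, all points lie in $[0,J2^J]^2$. If $l$ is the highest digit at which $i-1$ and $j-1$ differ, then $|i-j|<4^l$ and
$$|z_i-z_j|\ge(l+1)2^{l-1}-(l-1)2^{l-1}=2^l.\qquad∎$$

The next lemma transfers the area bound to convex surfaces. The device of adding a point to its normal vector comes from Minty [13] and Dudley [14].

**Lemma S.2.** Let $0<\delta\le\eta\le1$. Suppose that $H_i\in[-1,1]^3$ and $v_i\in[-2,2]^2\times[-2\eta,2\eta]$ satisfy
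$$\langle v_i,H_i-H_j\rangle\ge\delta|i-j|\qquad(1\le i,j\le m).$$
Then $m\lesssim\sqrt\eta\,/\,(\delta\log^2(e\eta/\delta))$.

*Proof.* Assume $m\ge2$, so that each $v_i\ne0$. Put $\mu_i=v_i/\|v_i\|_\infty$. Classify the indices by three data:

- the least $s\in\{2\eta,4\eta,8\eta,\dots\}$ with $\|v_i\|_\infty\le s$;
- a coordinate $q$ with $|\mu_{i,q}|=1$;
- the sign of $\mu_{i,q}$.

Then $s<4$ and $|\mu_{i,3}|\le4\eta/s$. If $q=3$, then $s=2\eta$.

For $i,j$ in one class, adding the hypotheses for $(i,j)$ and $(j,i)$ after normalization gives
$$\langle\mu_i-\mu_j,H_i-H_j\rangle\ge2\delta|i-j|/s.$$
Coordinate $q$ contributes zero to this inner product. Put $\lambda_1=\lambda_2=1$ and $\lambda_3=\sqrt{s/\eta}$, and define
$$z_i=\sqrt{s/\delta}\,\big(\lambda_r\mu_{i,r}+H_{i,r}/\lambda_r\big)_{r\ne q}\in\mathbb R^2.$$
The inequality $(a+b)^2\ge4ab$ gives $|z_i-z_j|^2\ge8|i-j|$ within the class. The class lies in a rectangle with half-sides $2\sqrt{s/\delta}$ and $5\sqrt{\eta/\delta}$.

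Translate the different classes far enough apart that the whole sequence is spread. Put $x=\eta/\delta$. The $\sqrt x$-neighbourhood of the sequence has area at most
$$6\sum_s72\sqrt{s\eta}/\delta\lesssim\sqrt\eta/\delta.$$
If $m\ge\sqrt x$, Lemma 2 with $r=x^{1/4}$ proves the claim. Otherwise, use $m<\sqrt x\lesssim x/\log^2(ex)$ and $x\le\sqrt\eta/\delta$. ∎

## S.4 Proof of Theorem 1

Condition (2) gives $m_k(\varepsilon)\le1+2/\varepsilon$. Hence $\varepsilon\lesssim\Lambda_k^*(\varepsilon)\le1$ for all $k$, and we may assume that $\varepsilon$ is sufficiently small.

### S.4.1 Lower Bounds

By Lemma 1, it suffices to bound the length $m$ of a code. Choose code points spanning a simplex of maximal volume in the affine hull of the code. Use affine coordinates in which its vertices are the origin and the standard basis vectors, padding with zeros if necessary.

Cramer's rule gives $\|h_j\|_\infty\le1$. Evaluating at the vertices shows that the gradient $b_i$ of $f_i$ satisfies $\|b_i\|_\infty\le2$. With $c_j=f_j(h_j)\in[-\tau,\tau]$, condition (2) gives
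$$c_j-c_i+\langle b_i,h_i-h_j\rangle\ge\varepsilon|i-j|. \tag{S.5}$$

**Case $k=1$.** After a reflection, at least $m/2$ indices have $b_i\ge0$. Adding two instances of (S.5) gives $(b_i-b_j)(h_i-h_j)\ge2\varepsilon$ for $i\ne j$. We can therefore renumber these indices so that both $b_i$ and $h_i$ increase.

Put $u_i=b_i+\tau\in[\tau,3]$. Since $b_i(h_{i+1}-h_i)\le c_{i+1}-c_i$, we have
$$\sum_iu_i(h_{i+1}-h_i)\le4\tau,\qquad \sum_i\frac{u_{i+1}-u_i}{u_{i+1}}\le\log\frac3\tau.$$
At most $\log_2(3/\tau)$ steps have $u_{i+1}>2u_i$. At every other step, the product of the two summands is at least $\varepsilon$. Cauchy–Schwarz gives
$$\frac m2\le1+\log_2\frac3\tau+\sqrt{\frac{4\tau}\varepsilon\log\frac3\tau}.$$
This is the required bound for both losses.

**Case $k=2$.** Set $H_i=(h_i,c_i/\tau)$ and $v_i=(b_i,-\tau)$. By (S.5), Lemma S.2 applies with $\eta=\tau$ and $\delta=\varepsilon$. For both losses,
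$$m\lesssim\frac{\sqrt\tau}{\varepsilon\log^2(1/\varepsilon)}.$$

**Case $k=3$, vanilla loss.** Keep every $q$-th index, where $q=\lceil3\tau/\varepsilon\rceil$, and renumber. For $i\ne j$, (S.5) gives
$$\langle b_i,h_i-h_j\rangle\ge3\tau|i-j|-2\tau\ge\tau|i-j|.$$
Lemma S.2 with $\eta=1$ and $\delta=\tau$ yields $m/q\lesssim1/(\tau\log^2(e/\tau))$. Thus $m\lesssim1/(\varepsilon\log^2(1/\varepsilon))$.

### S.4.2 Upper Bounds

In the logits below, $u$ denotes $\ell(x)$.

**Case $k=1$.** The hinge case is the NLI upper bound proved in Section S.5. For the vanilla loss, put $\lambda=\log(1/\tau)\ge2$, and take
$$h(y)=e^{\lambda y},\qquad T(x,y)=\frac\tau\lambda\big(1-e^{\lambda(y-u)}-\lambda u\big),\qquad c(y)=-\tau y.$$
Then $R=(\tau/\lambda)(e^s-1-s)$ with $s=\lambda(y-u)$, and $|T|\le\tau+1/\lambda\le1$. Since $e^s-1-s\ge e^{-1}\min(s^2,|s|)$, Lemma S.1 shows that the label error $Z=|\ell(X^g)-Y^g|$ satisfies
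$$\mathbb E\min(\lambda Z^2,Z)\le9e\tau.$$
Hence $\mathbb EZ\le\sqrt{9e\tau/\lambda}+9e\tau$, which has the required order.

**A sequence in a strip.** Let $\eta\in\{\sqrt\varepsilon,1\}$, and let $J\ge2$ be the largest integer with $6\varepsilon J^24^J\le\eta$. Scale the sequence from Lemma 2 by $\sqrt{6\varepsilon}$, so that it fits in a square of side $\sqrt\eta$. Place at least $1/(4\sqrt\eta)$ copies in $[0,1]\times[0,\sqrt\eta]$, with left edges $2\sqrt\eta$ apart, and number the points copy by copy.

Points in copies $a\ge1$ places apart have distance at least $a\sqrt\eta$ and index difference at most $2a4^J$. We obtain a sequence with
$$|z_i-z_j|^2\ge6\varepsilon|i-j|,\qquad m\gtrsim\frac{\sqrt\eta}{\varepsilon\log^2(1/\varepsilon)}. \tag{S.6}$$

**Case $k=2$.** Take $\eta=\tau$ and write $z_i=(s_i,\sqrt\tau\rho_i)$, with $s_i,\rho_i\in[0,1]$. Define
$$h_j=(s_j,\ s_j^2+\tau\rho_j),\qquad 6f_i(t_1,t_2)=-(3-2\rho_i)(t_2-2s_it_1+s_i^2)-\tau\rho_i^2.$$
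Expanding gives
$$6f_i(h_j)=\tau(\rho_j^2-3\rho_j)-(3-2\rho_i)(s_i-s_j)^2-\tau(\rho_i-\rho_j)^2.$$
Thus $|f_i(h_j)|\le1$, $|f_j(h_j)|\le\tau$, and $f_j(h_j)-f_i(h_j)\ge|z_i-z_j|^2/6$. By (S.6), this is a code of the required length for either loss. Apply Lemma 1(i).

**Case $k=3$, vanilla loss.** Take $\eta=1$ and $h_j=(z_j,|z_j|^2)$. The expression $f_i(h_j)=-|z_i-z_j|^2/2$ is affine in $h_j$ and satisfies (2). Apply Lemma 1(i) again.

**The linear entries.** We use an elementary one-sided analogue of Assouad's snowflake embedding [12]. Identify the octal digits with the vectors $e(d)\in\{0,1\}^3$. Fix a Borel choice of expansions $y=\sum_{l\ge1}d_l8^{-l}$, and set
$$g(y)=\sum_{l\ge1}(2/5)^le(d_l)\in[0,2/3]^3.$$
If $u$ and $y$ first differ in digit $l$, then $|u-y|\le8^{1-l}$ and $|g(u)-g(y)|\ge(2/5)^l/3$. Consequently,
$$R:=\tfrac12|g(u)-g(y)|^2\ge|u-y|/114.$$
For the vanilla loss, take $h=(g,|g|^2)\in\mathbb R^4$ and $c=0$. For the hinge loss, take $h=g\in\mathbb R^3$ and $c=|g|^2/2$. In both cases $T=c-R$ belongs to $\mathcal T_h$ and $|T|\le1$. Lemma S.1 gives $\Lambda_h(\varepsilon)\le1026\,\varepsilon$. Larger dimensions follow by padding with zeros. ∎

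## S.5 Proof of Theorem 2

**Upper bound.** Divide $[0,1]$ into equal intervals $I_1,\dots,I_p$, and take $h(y)=(\mathbf 1_{I_r}(y),\,y\mathbf 1_{I_r}(y))_{r\le p}$. Let $\xi(y)\in[0,1]$ be the relative position of $y$ in its interval.

Put $u=\ell(x)$. If $u$ and $y$ lie in the same interval, set $T=\tau(2\xi(u)\xi(y)-\xi(u)^2)$. Otherwise set $T=-1$. With $c=\tau\xi^2$, we have $R=\tau p^2(u-y)^2$ in the first case and $R\ge1$ in the second. Lemma S.1 gives
$$\Lambda_h(\varepsilon)\le\frac3p\sqrt{\frac\varepsilon\tau}+9\varepsilon.$$
For $p=1$, this embedding defines the same logits as NLI.

**Lower bound.** The term $\varepsilon$ follows from Theorem 1. For the other term, suppose that $\Lambda_h(\varepsilon)<1/(4n)$, and take the code given by Lemma 1(ii).

Consider the pieces in which fewer than a fraction $\beta/2$ of the grid points belong to the code. Together they contain at most $\beta n/2$ code points. Some other piece therefore contains $N\ge\beta n/(2p)$ code points and at most $2N/\beta$ grid points.

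Let $j_1<\dots<j_N$ be the grid indices of these code points. On this piece, $f_a\circ h$ is affine in the grid index, with some slope $b_a$. With diagonal values $|c_a|\le\tau$, condition (2) reads
$$c_{a'}-c_a-b_a(j_{a'}-j_a)\ge\varepsilon|a'-a|.$$

Suppose that $N\ge12$. For $N/4+1\le a\le3N/4$, the choices $a'=1$ and $a'=N$ give $|b_a|\le8\tau/N$. This range contains at least $N/4$ consecutive pairs, and each pair satisfies $(b_{a+1}-b_a)(j_{a+1}-j_a)\ge2\varepsilon$. By Cauchy–Schwarz,
$$\frac N4\sqrt{2\varepsilon}\le\sqrt{\frac{16\tau}N\cdot\frac{2N}\beta}.$$
Thus $N\le16\sqrt{\tau/(\beta\varepsilon)}$, which also holds when $N<12$. It follows that $n\lesssim p\sqrt{\tau/\varepsilon}$. Choosing $n$ just above this bound proves the claim. ∎

## S.6 Proof of Theorem 3

Let $W(s)=\int_0^1w(y-s)\,dy$. Since $w$ is even and nonincreasing on $[0,\infty)$,
$$\int_0^{1/2}w\le W(s)\le2\int_0^{1/2}w\qquad(0\le s\le1).$$
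The same estimate for the Gaussian kernel shows that the density $q$ of $S$ lies in $[1/2,2]$. The sample label $Y$ therefore has density
$$\omega(y)=\int_0^1\frac{q(s)\,w(y-s)}{W(s)}\,ds\in[1/4,4].$$

Define $\tilde h(y)=\mathbb E[h(S)\mid Y=y]$. For $T\in\mathcal T_h$, the logit $\tilde T(x,y)=\mathbb E[T(x,S)\mid Y=y]$ belongs to $\mathcal T_{\tilde h}$. Given $Y$, each image is independent of $S$. By Jensen's inequality, the vicinal loss of $T$ is at least the ordinary loss of $\tilde T$ under the label density $\omega$. Thus the vicinal advantage for $h$ is at most the ordinary advantage for $\tilde h$ under $\omega$.

Let $\Omega$ be the distribution function of $\omega$. Apply Theorem 1 to the uniform label $\Omega(Y)$, the label map $\Omega\circ\ell$, and the embedding $\tilde h\circ\Omega^{-1}$. The resulting generator has vicinal advantage at most $\varepsilon$. Since $\Omega$ is 4-Lipschitz and $\omega\le4$, its original Label Score is at least $1/16$ of its transformed Label Score. ∎

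## S.7 Proof of Theorem 4

**Lower bound.** We use the classical vertex argument from the theory of widths [15]. Put $n=2(k+1)$. Let $\chi_1,\dots,\chi_n$ be symmetric tent functions of height one, supported on the $n$ equal subintervals of $[0,1]$.

Consider the polytope of vectors $\xi\in[-1,1]^n$ for which $\phi=\sum_r\xi_r\chi_r$ is orthogonal to the constants and to every coordinate of $h$. There are $k+1$ equations, so a vertex has at least $n/2$ coordinates equal to $\pm1$. The corresponding $\phi$ is $2n$-Lipschitz and satisfies $\int\phi^2\ge1/6$.

Take $\mathcal X=\{+,-,0\}$ and $\mu=M/(3n)$, and set
$$p_r(\pm|y)=\mu\big(1\pm\phi(y)/2\big),\qquad p_g(\pm|y)=\mu,$$
with the remaining mass at $0$. This pair belongs to $\mathcal P(M)$, with $g\equiv M/3$.

Orthogonality gives $\Delta(T)=0$ for every $T\in\mathcal T_h$. By (S.1), $\inf_{\mathcal T_h}\mathcal L=\mathcal L(0)$. On the other hand, applying (S.1) to the logit $T(\pm,y)=\pm\phi(y)/2$, $T(0,y)=0$, gives
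$$\mathcal L(0)-\mathcal L(T^*)\ge\Big(\frac\mu4-\frac\mu8\Big)\int\phi^2\ge\frac\mu{48}\gtrsim\frac Mk.$$

**Upper bound.** Let $h$ encode $k$ equal bins, and let $\bar y$ be the centre of the bin containing $y$. Then $T(x,y)=T^*(x,\bar y)$ belongs to $\mathcal T_h$.

For a function $f$ of the image with $|f|\le B$, write $L_y(f)$ for its loss conditional on the label $y$. The smoothness assumption gives
$$|L_y(f)-L_{\bar y}(f)|\le UM/k,\qquad U=\log(1+e^B).$$
Since $T^*(\cdot,\bar y)$ minimizes $L_{\bar y}$, two applications of this bound give
$$L_y(T^*(\cdot,\bar y))-L_y(T^*(\cdot,y))\le2UM/k.$$
Integrating over $y$ completes the proof. ∎
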